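# The price of robustness for quadratic forms of fractional Brownian motion with unknown drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest relative variance of a quadratic form of a non-centered Gaussian process is known explicitly, but the form that attains it depends on the parameters of the process. We ask how closely one fixed form can approach this benchmark for $N$ steps of fractional Brownian motion with an arbitrary unknown drift. For every compact range of Hurst exponents in $(0,1)$, both without measurement noise and with noise of arbitrary unknown level, we determine the smallest worst-case loss up to a constant factor. Without noise, the loss grows as a power of $N$ whenever the Hurst exponent is uncertain, with transitions when the width of its range equals $1/4$ and $3/4$. For Brownian motion with unknown noise, it is of order $N^{4/7}$. We also solve the problem for all measurable statistics that are homogeneous of degree two. In the two situations above, the loss is then of order $\ln^2N$ and $N^{1/2}$, respectively.

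## I. INTRODUCTION

A single random trajectory is commonly summarized by a quadratic form $\chi$, such as the time averaged (TA) mean square displacement (MSD). The reproducibility of this measurement is described by $\kappa_2/\kappa_1^2$, where $\kappa_1$ and $\kappa_2$ are the mean and variance of $\chi$ [1–4]. For a Gaussian vector $\mathbf x\in\mathbb R^N$ with mean $\mathbf x^0$ and covariance $\mathbf C$, Grebenkov [1] showed that the minimum of $\kappa_2/(2\kappa_1^2)$ over all quadratic forms is $1/N_\gamma$, where

$$N_\gamma=N+\frac{\gamma^2}{1+2\gamma},\qquad \gamma=\mathbf x^{0,\dagger}\mathbf C^{-1}\mathbf x^0. \tag{1}$$

We therefore define the *loss* of a statistic $\chi$ as

$$L(\chi)=N_\gamma\,\frac{\kappa_2}{2\kappa_1^2}, \tag{2}$$

with $L=\infty$ if $\kappa_1=0$ or $\chi$ is not square integrable. This is the ratio $\kappa_2/\kappa_2^{\rm opt}$ of Ref. [1]. It does not depend on the normalization of $\chi$.

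Since the optimal form depends on unknown parameters, Ref. [1] raised the problem of finding a robust substitute and proposed $\mathbf x^\dagger\mathbf C^{-1}\mathbf x$. Its loss is $(N+2\gamma)N_\gamma/(N+\gamma)^2\le 9/8$ for every mean vector, but it still requires the covariance. Can this requirement be removed at a bounded cost? If not, what is the smallest cost? Would a non-quadratic statistic do better?

In this paper, we answer these questions for the model of Ref. [1], fractional Brownian motion (fBm) with drift and independent Gaussian noise:

$$\mathbf x^0=\mu\mathbf t,\qquad \mathbf C=\sigma^2\mathbf C_H+\varepsilon^2\mathbf I,\qquad [\mathbf C_H]_{jk}=\tfrac12\bigl(j^{2H}+k^{2H}-|j-k|^{2H}\bigr),$$

with $\mathbf t=(1,\dots,N)^\dagger$. We fix $0<H_1\le H_2<1$ and consider two families. In both, $H\in[H_1,H_2]$ and $\mu\in\mathbb R$ are arbitrary.

* In the noiseless family $\Theta_0$, one has $\varepsilon=0$, and $\sigma>0$ is arbitrary.
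* In the noisy family $\Theta_1$, the amplitudes $\sigma,\varepsilon\ge0$ are arbitrary and not both zero.

The quantity of interest is

$$R_{\rm quad}(\Theta)=\inf_\chi\,\sup_\Theta L(\chi),$$

where $\chi$ runs over all quadratic forms, definite or not. We define $R_{\rm hom}(\Theta)$ in the same way, with $\chi$ running over all measurable functions such that $\chi(c\mathbf x)=c^2\chi(\mathbf x)$ for $c>0$. This class contains, for instance, the TA MSD with a lag time selected from the data by any rule that does not depend on the unit of length. Some such restriction is necessary, because a constant has zero variance.

Throughout, $N$ is large, and $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds with constants depending only on $H_1$ and $H_2$. Setting $\Delta=H_2-H_1$, we prove that

$$R_{\rm quad}(\Theta_0)\asymp\begin{cases}
N^{\Delta}, & 0\le\Delta<1/4,\\
(N/\ln N)^{1/4}, & \Delta=1/4,\\
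N^{4\Delta/(4\Delta+3)}, & 1/4<\Delta\le3/4,\\
\bigl(N^{8\Delta-1}/\ln N\bigr)^{1/(8\Delta+4)}, & 3/4<\Delta<1,
\end{cases} \tag{3}$$

and

$$R_{\rm quad}(\Theta_1)\asymp N^{(4H_2+2)/(4H_2+5)}. \tag{4}$$

For homogeneous statistics, we prove that

$$R_{\rm hom}(\Theta_0)\asymp\ln^2N\quad(\text{if }\Delta>0),\qquad R_{\rm hom}(\Theta_1)\asymp N^{(2H_2+1)/(2H_2+3)}. \tag{5}$$

The closest earlier work is Ref. [1], where the losses of the TA MSD and of the TA velocity auto-correlation function were computed for this model and plotted for $N=100$. We are not aware of an earlier diverging lower bound valid for all forms. Worst-case efficiency has a classical counterpart for linear estimators [5]. The efficient estimation of individual parameters is a different and well-studied problem, both with noise [6–8] and with an unknown mean [9,10]. Two features of our results have relatives in that literature. The value $1/4$ is the square-summability threshold that also appears in Refs. [4,7]. The logarithm in Eq. (5) has the same origin as the one in the high-frequency estimation of $\sigma$ with unknown $H$ [11].

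## II. SPECTRAL REPRESENTATION

In this section, we introduce coordinates suited to all the parameter values at once. Let

$$s_k=N/k,\qquad \lambda(s)=\varepsilon^2+\sigma^2s^{2H+1}.$$

In Appendix A, we construct an invertible matrix $\mathbf A$, depending only on $N$, such that the mean and covariance of $\mathbf z=\mathbf A\mathbf x$ satisfy

$$\langle\mathbf z\rangle=(m,0,\dots,0)^\dagger,\qquad \boldsymbol\Sigma\asymp\boldsymbol\Lambda\equiv{\rm diag}\bigl(\lambda(s_1),\dots,\lambda(s_N)\bigr). \tag{6}$$

Here $m$ is a nonzero multiple of $\mu$, and matrices are compared in the positive semidefinite order. In particular,

$$\gamma\asymp m^2/\lambda(N),\qquad N_\gamma\asymp N+\gamma. \tag{7}$$

For a symmetric matrix $\mathbf M$ and $0\le\mathbf P\le\mathbf P'$, one has ${\rm tr}((\mathbf{MP})^2)\le{\rm tr}(\mathbf{MPMP}')\le{\rm tr}((\mathbf{MP}')^2)$. This monotonicity gives

$${\rm tr}((\mathbf M\boldsymbol\Sigma)^2)\asymp\sum_{j,k}M_{jk}^2\,\lambda(s_j)\lambda(s_k). \tag{8}$$

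The letter $S$ will always denote a power of two between $1$ and $N$. For $S\le N/4$, the energy at the time scale $S$ is

$$Y_S=\frac SN\sum_{k:\,S\le s_k<2S}z_k^2 .$$

It does not involve $z_1$ and is thus insensitive to the drift. By Eqs. (6, 8), a combination $G=\sum_Su_SY_S$ with $u_S\ge0$ satisfies

$$\langle G\rangle\asymp\sum_Su_S\lambda(S),\qquad N\,{\rm Var}\,G\lesssim\sum_SS\,u_S^2\lambda(S)^2. \tag{9}$$

The statistics that attain Eqs. (3)–(5) all have the form $\chi=z_1^2+NG$, where $G\ge0$ has a distribution independent of $\mu$. Put $g=\langle G\rangle$, $\rho=N\,{\rm Var}\,G/g^2$ and $y=\langle z_1^2\rangle\asymp m^2+\lambda(N)$. Since ${\rm Var}(z_1^2)\lesssim\lambda(N)y$, Eq. (7) yields

$$L(\chi)\lesssim\frac{[N+y/\lambda(N)]\,[\lambda(N)y+N\rho g^2]}{(y+Ng)^2}.$$

Expanding the numerator, we obtain for every drift

$$L(z_1^2+NG)\lesssim1+\frac{\lambda(N)}g+\rho+\frac{\rho g}{\lambda(N)}. \tag{10}$$

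A good $G$ should therefore follow the variance $\lambda(N)$ of the slowest mode while fluctuating as little as an average over $N$ modes.

### Unknown drift or unknown covariance alone

Neither uncertainty is costly by itself. If $\mu=0$, Eq. (9) shows that $Y_1$ has a bounded loss for all $\sigma$, $\varepsilon$ and $H\in[H_1,H_2]$. If instead $\mathbf C$ is known up to a factor, take

$$\chi=\mathbf x^\dagger\mathbf C^{-1}\mathbf x-\frac{(\mathbf t^\dagger\mathbf C^{-1}\mathbf x)^2}{2\,\mathbf t^\dagger\mathbf C^{-1}\mathbf t}.$$

In whitened coordinates, this form has weight $1/2$ along the mean and weight $1$ in the other directions. Hence $\kappa_1=N-\frac12+\frac\gamma2$ and $\kappa_2/2=\kappa_1-\frac14$. As $N_\gamma\le\kappa_1+\frac12$, the loss is at most $1+1/(4N-2)$ for every $\mu$. The divergences in Eqs. (3)–(5) thus require both uncertainties together.

## III. ROBUST QUADRATIC FORMS

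We write $\ell=\ln N$ and $\nu=H_2+1/2$. Both families contain pure power spectra $\lambda(s)=s^{\beta+2\delta}$. In $\Theta_0$, one has $\beta=2H_1+1$, and all $\delta\in[0,\Delta]$ are admissible. In $\Theta_1$, we take $\beta=0$ and use only $\delta=0$ (pure noise) and $\delta=\nu$ (pure fBm with $H=H_2$). The largest admissible value, $\Delta$ or $\nu$, is denoted by $d$.

For a sequence $a_S\ge0$, set

$$p(\delta)=\sum_Sa_SS^{2\delta},\qquad q(\delta)=\sum_Sa_S^2S^{1+4\delta}.$$

We shall reduce the matrix problem to three inequalities:

$$N^{2\delta}\lesssim R^2p(\delta), \tag{11a}$$

$$q(\delta)\lesssim R\,p(\delta)^2, \tag{11b}$$

$$q(\delta)\lesssim N^{2\delta}p(\delta). \tag{11c}$$

### A. Reduction to a sequence of weights

Let $\chi=\mathbf z^\dagger\mathbf M\mathbf z$, with $\mathbf M$ symmetric, have loss at most $R$ on the family, where $1\le R<\infty$. We show that some sequence $a_S$ satisfies Eqs. (11) for all admissible $\delta$.

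The formulas for the first two cumulants give

$$L(\chi)=N_\gamma\,\frac{{\rm tr}((\mathbf M\boldsymbol\Sigma)^2)+2m^2[\mathbf M\boldsymbol\Sigma\mathbf M]_{11}}{\bigl({\rm tr}(\mathbf M\boldsymbol\Sigma)+m^2M_{11}\bigr)^2},$$

and $[\mathbf M\boldsymbol\Sigma\mathbf M]_{11}\gtrsim M_{11}^2\lambda(N)$. One must have $M_{11}\ne0$, since otherwise $L\to\infty$ as $m\to\infty$. At $m=0$, we find that ${\rm tr}(\mathbf M\boldsymbol\Sigma)\neq0$ and

$$N\,{\rm tr}((\mathbf M\boldsymbol\Sigma)^2)\le R\,[{\rm tr}(\mathbf M\boldsymbol\Sigma)]^2. \tag{12}$$

Next, choose $m^2=|{\rm tr}(\mathbf M\boldsymbol\Sigma)/M_{11}|$. The denominator is then at most $4[{\rm tr}(\mathbf M\boldsymbol\Sigma)]^2$. Inserting Eq. (7) and retaining the two cross terms of the product, we get

$$\frac{{\rm tr}((\mathbf M\boldsymbol\Sigma)^2)}{|{\rm tr}(\mathbf M\boldsymbol\Sigma)|\,|M_{11}|\lambda(N)}\lesssim R,\qquad \frac{N|M_{11}|\lambda(N)}{|{\rm tr}(\mathbf M\boldsymbol\Sigma)|}\lesssim R. \tag{13}$$

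Normalize $\mathbf M$ by $R|M_{11}|N^\beta=1$. Let $\mathcal B_S$ be the set of pairs $(j,k)$ with $S\le\sqrt{s_js_k}<2S$, and define $a_S\ge0$ by

$$NSa_S^2=\sum_{(j,k)\in\mathcal B_S}M_{jk}^2(s_js_k)^\beta .$$

Equation (8) becomes ${\rm tr}((\mathbf M\boldsymbol\Sigma)^2)\asymp Nq(\delta)$.

To bound the other trace, note that $\boldsymbol\Omega=\boldsymbol\Lambda^{-1/2}\boldsymbol\Sigma\boldsymbol\Lambda^{-1/2}$ has a bounded operator norm, so that its rows have bounded Euclidean norms. Every pair in $\mathcal B_S$ has $\min(j,k)\le N/S$, and therefore $\sum_{\mathcal B_S}\Omega_{jk}^2\lesssim N/S$. The Cauchy–Schwarz inequality on each $\mathcal B_S$ gives

$$|{\rm tr}(\mathbf M\boldsymbol\Sigma)|=\Bigl|\sum_{j,k}M_{jk}(s_js_k)^{\beta/2+\delta}\,\Omega_{jk}\Bigr|\lesssim Np(\delta).$$

Substituting these two estimates into Eqs. (12, 13) proves Eqs. (11).

### B. Lower bounds

By the Cauchy–Schwarz inequality and Eq. (11b), a large enough constant $c$ ensures that

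$$\sum_{S>cR}a_SS^{2d}\le\Bigl(\frac{2q(d)}{cR}\Bigr)^{1/2}\le\frac{p(d)}2 .$$

At least half of $p(d)$ thus comes from the scales $S\le cR$. Equation (11a) then implies, for any $\delta$,

$$N^{2d}\lesssim R^2\,q(\delta)^{1/2}\Bigl(\sum_{S\le cR}S^{4(d-\delta)-1}\Bigr)^{1/2}. \tag{14}$$

We first take $\delta=0$. Since $p(0)\le\sqrt{2q(0)}$, Eq. (11c) gives $q(0)\lesssim1$. The sum in Eq. (14) is $O(1)$, $O(\ell)$ or $O(R^{4d-1})$ for $d<1/4$, $d=1/4$ or $d>1/4$. In these three cases, respectively,

$$R\gtrsim N^d,\qquad R\gtrsim(N/\ell)^{1/4},\qquad R\gtrsim N^{4d/(4d+3)}.$$

With $d=\Delta$, these are the first three lower bounds in Eq. (3). With $d=\nu>1/2$, we obtain the lower bound in Eq. (4).

For $\Theta_0$ with $\Delta>3/4$, an intermediate Hurst exponent gives a stronger constraint. One has $p(1/4)\lesssim\sqrt{\ell\,q(0)}\lesssim\sqrt\ell$, so that Eq. (11c) yields $q(1/4)\lesssim\sqrt{N\ell}$. Equation (14) with $\delta=1/4$ now reads

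$$N^{2\Delta}\lesssim(N\ell)^{1/4}R^{2\Delta+1},$$

which is the last lower bound in Eq. (3).

### C. Forms that attain the bounds

#### Without noise

Let $R$ be the right-hand side of Eq. (3), rounded down to a power of two. We take $\chi=z_1^2+NG$ with

$$G=R\sum_{S\le R}a_S\,(N/S)^{\beta}\,Y_S .$$

By scaling, we may assume $\sigma=1$. Equation (9) gives $g\asymp RN^\beta p(\delta)$ and $\rho\lesssim q(\delta)/p(\delta)^2$. According to Eq. (10), the inequalities (11) on $[0,\Delta]$ are therefore also sufficient for $L\lesssim R$.

We set $a_1=1$ and choose the other nonzero weights as follows.

| Range | Other nonzero weights |
|---|---|
| $\Delta<1/4$ | none |
| $\Delta=1/4$ | $a_S=(S\ell)^{-1/2}$ for $2\le S\le R$ |
| $1/4<\Delta\le3/4$ | $a_R=R^{-1/2}$ |
| $\Delta>3/4$ | $a_S=(S\ell)^{-1/2}$ for $2\le S\le\sqrt N$, and $a_R=(N\ell)^{1/4}/R$ |

As $N^{-2\delta}p(\delta)$ decreases with $\delta$, Eq. (11a) needs to be checked only at $\delta=\Delta$. In the four cases, $p(\Delta)$ is at least of order $1$, $\sqrt\ell$, $R^{2\Delta-1/2}$ and $(N\ell)^{1/4}R^{2\Delta-1}$. Each of these is of order $N^{2\Delta}/R^2$, as required.

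Equation (11b) holds because only the scales $S\le R$ are used.

For Eq. (11c), note that $p(\delta)\ge1$ and $\sum_{S\le\sqrt N}Sa_S^2\lesssim1$. The scales $S\le\sqrt N$ thus contribute $O(N^{2\delta})$ to $q(\delta)$. This settles the first three cases, in which $R\le\sqrt N$. In the fourth case, the remaining term is

$$a_R^2R^{1+4\delta}=N^{2\delta}\sqrt\ell\;(R^2/N)^{2\delta-1/2}.$$

Here $N^{c'}\le R^2/N\le N^{1/6}$ for some $c'>0$. The interval $[2,\sqrt N]$ therefore contains a number of order $\ell$ of powers of two on each side of $R^2/N$. Using the upper side if $\delta\ge1/4$ and the lower side otherwise, we get

$$p(\delta)\ge\ell^{-1/2}\sum_{2\le S\le\sqrt N}S^{2\delta-1/2}\gtrsim\sqrt\ell\;(R^2/N)^{2\delta-1/2}.$$

This establishes Eq. (11c) and completes the proof of Eq. (3).

#### With noise

Let $R$ be $N^{4\nu/(4\nu+3)}$, rounded down to a power of two. Then $R\le N^{2/3}$ and $(N/R)^{2\nu}\asymp R^{3/2}$. We take

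$$G=R\,Y_1+\sqrt R\;Y_R ,$$

for which $g\asymp R\lambda(1)+\sqrt R\,\lambda(R)$ and $\rho g^2\lesssim R^2\lambda(R)^2$. It follows that $\rho\lesssim R$ and $\lambda(N)/g\lesssim(N/R)^{2\nu}/\sqrt R\asymp R$.

For the last term of Eq. (10), there are two options.

(i) If $\sigma^2R^{2H+1}\le\varepsilon^2$, then $\lambda(R)\le2\lambda(1)$, so that $\rho g\lesssim R\lambda(1)\le R\lambda(N)$.

(ii) Otherwise $\lambda(N)/\lambda(R)\ge N/(2R)\ge\sqrt R/2$, so that $\rho g\lesssim R^{3/2}\lambda(R)\lesssim R\lambda(N)$.

Hence $L\lesssim R$ on $\Theta_1$, which proves Eq. (4).

## IV. BEYOND QUADRATIC FORMS

### A. Lower bounds

Let $\chi$ be homogeneous of degree two, with loss at most $R$ on the family, where $1\le R<\infty$. Its mean never vanishes, and we set $\varphi(m,\boldsymbol\Sigma)=\ln|\langle\chi\rangle|$. We shall follow $\varphi$ around a closed path in the parameter space.

Since $\chi$ is square integrable and Gaussian laws form an exponential family, $\langle\chi\rangle$ can be differentiated under the integral sign. Along a smooth path in the family with parameter $u$, the Cramér–Rao inequality gives

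$$\Bigl|\frac{d\varphi}{du}\Bigr|\le\sqrt{\frac{2R\,\mathcal I}{N_\gamma}},\qquad \mathcal I=\dot m^2[\boldsymbol\Sigma^{-1}]_{11}+\tfrac12{\rm tr}\bigl((\boldsymbol\Sigma^{-1}\dot{\boldsymbol\Sigma})^2\bigr), \tag{15}$$

where $\mathcal I$ is the Fisher information. With $\gamma$ evaluated at $(m,\boldsymbol\Sigma)$, this implies

$$|\varphi(m,\boldsymbol\Sigma)-\varphi(m',\boldsymbol\Sigma)|\lesssim\sqrt{R\gamma/N}\qquad(0\le m'\le m), \tag{16}$$

$$|\varphi(cm,\boldsymbol\Sigma)-\varphi(m,\boldsymbol\Sigma)-2\ln c|\lesssim\sqrt{RN/\gamma}\qquad(c\ge1). \tag{17}$$

The first bound follows by varying the mean and using $N_\gamma\ge N$. For the second, homogeneity gives $\varphi(cm,\boldsymbol\Sigma)=2\ln c+\varphi(m,\boldsymbol\Sigma/c^2)$. We then integrate Eq. (15) along $(m,\boldsymbol\Sigma/u^2)$, $1\le u\le c$, where $\mathcal I=2N/u^2$ and the benchmark factor (1) is at least of order $\gamma u^2$.

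#### Without noise

Let $\Delta>0$ and $\sigma=1$, and write $\boldsymbol\Sigma_H$ for the covariance. Appendix A shows that the Fisher information for $H$ is $O(N)$. Changing $H_1$ to $H_2$ at any fixed $m$ therefore changes $\varphi$ by $O(\sqrt R)$.

Choose $m_i>0$ such that $\gamma=N$ at $(m_i,\boldsymbol\Sigma_{H_i})$. By Eq. (7), $m_2/m_1\asymp N^\Delta$. Equations (16, 17) yield

$$\begin{aligned}
\varphi(m_2,\boldsymbol\Sigma_{H_1})-\varphi(0,\boldsymbol\Sigma_{H_1})&=2\ln(m_2/m_1)+O(\sqrt R),\\
\varphi(m_2,\boldsymbol\Sigma_{H_2})-\varphi(0,\boldsymbol\Sigma_{H_2})&=O(\sqrt R).
\end{aligned}$$

The left-hand sides differ by $O(\sqrt R)$, and we conclude that $R\gtrsim\ln^2N$.

#### With noise

For $u\ge1$, let $\boldsymbol\Sigma(u)$ correspond to $H=H_2$, $\varepsilon=1$ and $\sigma^2=(u/N)^{2\nu}$, so that $\lambda(s_k)=1+(u/k)^{2\nu}$. Applying Eq. (6) to $\boldsymbol\Sigma(u)$ and to its fBm part, and using the monotonicity of the trace, we find at fixed $m$

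$$\mathcal I\lesssim u^{-2}\sum_k\min\{1,(u/k)^{4\nu}\}\lesssim1/u .$$

Hence $|\varphi(m,\boldsymbol\Sigma(u))-\varphi(m,\boldsymbol\Sigma(1))|\lesssim\sqrt{Ru/N}$ for every $m$.

Now take $m^2=bRN$ and $u=(bR)^{1/\nu}$, with $b\ge1$. One has $\gamma\asymp bRN$ at $(m,\boldsymbol\Sigma(1))$, whereas $\gamma\asymp N/(bR)$ at $(2m,\boldsymbol\Sigma(u))$. By Eqs. (16, 17), doubling $m$ changes $\varphi$ by $\ln4+O(b^{-1/2})$ for the first covariance and by $O(b^{-1/2})$ for the second. Consequently,

$$\ln4\lesssim b^{-1/2}+\sqrt{Ru/N},$$

with a constant independent of $b$. Fixing $b$ large enough gives $R\gtrsim N^{\nu/(\nu+1)}$. Both lower bounds in Eq. (5) are proved.

### B. Statistics that attain the bounds

We use $\chi=z_1^2+NG$ again, now with a non-quadratic $G$. On the null set where a denominator below vanishes, we set $G=0$.

#### Without noise

For $n=1,2$, let $V_n$ be the time average of $(x_{j+2n}-2x_{j+n}+x_j)^2$. These second differences are insensitive to the drift and have spectral densities bounded by $O(\sigma^2)$. Thus

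$$\langle V_n\rangle=\sigma^2(4-4^H)n^{2H},\qquad{\rm Var}\,V_n\lesssim\sigma^4/N .$$

Let $\hat H$ be the classical estimator $\frac12\log_2(V_2/V_1)$ [12], truncated to $[H_1,H_2]$, and put

$$G=N^{2\hat H+1}V_1,\qquad\bar G=N^{2H+1}\langle V_1\rangle\asymp\lambda(N).$$

One always has $G/\bar G\le N^2V_1/\langle V_1\rangle$. When the relative fluctuations of $V_1$ and $V_2$ are small, $|\ln(G/\bar G)|$ is at most $O(\ell)$ times the sum of their absolute values. Appendix B then gives $g\asymp\lambda(N)$ and $\rho\lesssim\ell^2$, and Eq. (10) yields $L\lesssim\ln^2N$.

#### With noise

Let $R=N^{\nu/(\nu+1)}$, so that $(N/R)^\nu=R$ and $R\le N^{3/5}$. We build a statistic that uses a slow scale only when the spectrum is seen to rise steeply there.

By Eq. (9), there is a constant $c_0\ge1$ such that every ratio $\langle Y_S\rangle/\langle Y_{S'}\rangle$ is within a factor $c_0$ of $\lambda(S)/\lambda(S')$. Fix a power of two $B$ with $B^{1/4}\ge4c_0$, and let $S_i=B^i$, $0\le i\le n$, be all its powers up to $R$. Define the thresholds

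$$\theta_i=B^{1/2}\quad(S_i\le\sqrt N),\qquad\theta_i=B^{7/4}\quad(S_i>\sqrt N).$$

Let $h_i(r)$ equal $1$ for $r\le\theta_i$, equal $\min(r,B^4)$ for $r\ge2\theta_i$, and interpolate linearly in between. We take

$$G=R\,Y_1\prod_{i=1}^nh_i\bigl(Y_{S_i}/Y_{S_{i-1}}\bigr). \tag{18}$$

In Appendix C, we show that each term of Eq. (10) is $O(R)$ for this choice. This completes the proof of Eq. (5).

## CONCLUSION

For fBm with unknown drift, we determined the order of the smallest worst-case loss relative to the variance benchmark of Ref. [1]. A fixed form essentially attains the benchmark when the covariance is known up to a factor. Once the Hurst exponent or the noise level is also unknown, no statistic homogeneous of degree two stays within a constant factor of it. In particular, the bounded loss of the TA MSD for subdiffusive fBm without drift [1] cannot be extended to all drifts by any choice of the form.

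As $[H_1,H_2]$ expands to $(0,1)$, the exponent of the best quadratic form tends to $7/12$ without noise and to $2/3$ with noise. Non-quadratic statistics reduce the first loss to $\ln^2N$ on each fixed range, but they only reduce the second limiting exponent to $3/5$.

These statements concern the relative variance of a single statistic, and the least favorable parameters may depend on $N$. They are compatible with the efficient estimation of each parameter separately. We have not determined the multiplicative constants, their behavior as $H_1\to0$ or $H_2\to1$, or the corresponding losses for higher cumulants.

## APPENDIX A: SIMULTANEOUS APPROXIMATE DIAGONALIZATION

In this Appendix, we prove Eq. (6). Trigonometric bases have been used before to approximate the fBm covariance [7,13]. We need a two-sided matrix inequality, which we obtain by a standard dyadic argument. All bounds are uniform for $H$ in compact subsets of $(0,1)$.

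Let $(\mathbf{Dx})_j=x_j-x_{j-1}$, with $x_0=0$. For $k=1,\dots,N$, put $\omega_k=(2k-1)\pi/(2N+1)$ and

$$\mathbf u_k(j)=\frac{2\sin(j\omega_k)}{\sqrt{2N+1}},\qquad\mathbf v_k(j)=\frac{2\cos((j-\frac12)\omega_k)}{\sqrt{2N+1}} .$$

These two orthonormal bases are the singular vectors of $\mathbf D$. Namely, $\mathbf{Du}_k=d_k\mathbf v_k$, with $d_k=2\sin(\omega_k/2)\asymp k/N$.

The matrix $\mathbf{DC}_H\mathbf D^\dagger$ is the covariance of fractional Gaussian noise, whose spectral density on $[-\pi,\pi]$ is [14]

$$f_H(\omega)=\frac{\Gamma(2H+1)\sin\pi H}{\pi}(1-\cos\omega)\sum_{n\in\mathbb Z}|\omega+2\pi n|^{-2H-1}\asymp|\omega|^{1-2H}. \tag{A1}$$

For $|\alpha|<1$ and $\hat w(\omega)=\sum_jw_je^{ij\omega}$, define

$$\|\mathbf w\|_\alpha^2=\frac1\pi\int_0^\pi|\hat w(\omega)|^2\omega^\alpha\,d\omega,\qquad\boldsymbol\Pi_\alpha=\sum_kd_k^\alpha\,\mathbf v_k\mathbf v_k^\dagger .$$

We claim that, for real $\mathbf w$,

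$$\|\mathbf w\|_\alpha^2\asymp\mathbf w^\dagger\boldsymbol\Pi_\alpha\mathbf w. \tag{A2}$$

Write $\mathbf w=\sum_{i\ge0}\mathbf w_i$, where $\mathbf w_i$ lies in the span of the $\mathbf v_k$ with $2^i\le k<2^{i+1}$. Split $[0,\pi]$ into $J_0=[0,1/N]$ and $J_l=(2^{l-1}/N,2^l/N]\cap[0,\pi]$, $l\ge1$. Summing geometric series gives $|\hat v_k(\omega)|\lesssim N^{-1/2}|\omega-\omega_k|^{-1}$ on $[0,\pi]$. For $|i-l|\ge5$ and $\omega\in J_l$, the Cauchy–Schwarz inequality thus yields $|\hat w_i(\omega)|^2\lesssim N2^i4^{-\max(i,l)}|\mathbf w_i|^2$, so that

$$\int_{J_l}|\hat w_i|^2\omega^\alpha\,d\omega\lesssim2^{-|i-l|}\Bigl(\frac{2^l}N\Bigr)^{\alpha}|\mathbf w_i|^2\le2^{-(1-|\alpha|)|i-l|}\Bigl(\frac{2^i}N\Bigr)^{\alpha}|\mathbf w_i|^2 .$$

The same bound holds for $|i-l|<5$, by Parseval's identity if $l\ge1$ and by $|\hat w_i|^2\le N|\mathbf w_i|^2$ if $l=0$. The triangle inequality on each $J_l$, followed by Young's convolution inequality, proves the upper bound in Eq. (A2).

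For the lower bound, we apply Parseval's identity, the Cauchy–Schwarz inequality and the upper bound with exponent $-\alpha$:

$$\mathbf w^\dagger\boldsymbol\Pi_\alpha\mathbf w\le\|\mathbf w\|_\alpha\|\boldsymbol\Pi_\alpha\mathbf w\|_{-\alpha}\lesssim\|\mathbf w\|_\alpha(\mathbf w^\dagger\boldsymbol\Pi_\alpha\mathbf w)^{1/2}.$$

Equations (A1, A2) with $\alpha=1-2H$ give $\mathbf C_H\asymp\sum_ks_k^{2H+1}\mathbf u_k\mathbf u_k^\dagger$. The coordinates $y_k=\mathbf u_k^\dagger\mathbf x$ therefore have a covariance $\asymp\boldsymbol\Lambda$.

It remains to isolate the drift. The vector $\mathbf t$ is the last column of $\mathbf C_{1/2}=(\mathbf D^\dagger\mathbf D)^{-1}$. Hence $\tau_k\equiv\mathbf u_k^\dagger\mathbf t=\mathbf u_k(N)/d_k^2$. Since $|\sin N\omega_k|=\cos(\omega_k/2)$, we have $\tau_1\neq0$ and $|\tau_k/\tau_1|\lesssim k^{-2}$. We define $\mathbf A$ by

$$z_1=y_1,\qquad z_k=y_k-(\tau_k/\tau_1)y_1\quad(k\ge2).$$

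The mean of $\mathbf z$ is as in Eq. (6), with $m=\mu\tau_1$. Moreover, $\boldsymbol\Lambda^{-1/2}\mathbf z=(\mathbf I-\mathbf r\mathbf e_1^\dagger)\boldsymbol\Lambda^{-1/2}\mathbf y$, where $\mathbf e_1$ is the first coordinate vector, $r_1=0$, and

$$|\mathbf r|^2=\sum_{k\ge2}\frac{\tau_k^2\,\lambda(N)}{\tau_1^2\,\lambda(s_k)}\lesssim\sum_kk^{2H-3}\lesssim1 .$$

Both $\mathbf I-\mathbf r\mathbf e_1^\dagger$ and its inverse $\mathbf I+\mathbf r\mathbf e_1^\dagger$ are bounded, which proves Eq. (6).

Finally, we bound the Fisher information for $H$ at $\sigma=1$, $\varepsilon=0$. Fix $0<\eta<\min(1/4,1-H_2)$. Differentiating the series in Eq. (A1) gives $|\partial_Hf_H|\lesssim(1+|\ln|\omega||)f_H\lesssim f_{H+\eta}$, so that $\pm\partial_H\boldsymbol\Sigma_H\lesssim\boldsymbol\Sigma_{H+\eta}$. If $-\mathbf P\le\mathbf X\le\mathbf P$, then ${\rm tr}\,\mathbf X^2\le{\rm tr}\,\mathbf P^2$, because ${\rm tr}((\mathbf P-\mathbf X)(\mathbf P+\mathbf X))\ge0$. Applying this after conjugation by $\boldsymbol\Sigma_H^{-1/2}$, we obtain

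$$\mathcal I\lesssim{\rm tr}\bigl((\boldsymbol\Sigma_H^{-1}\boldsymbol\Sigma_{H+\eta})^2\bigr)\asymp\sum_ks_k^{4\eta}\lesssim N .$$

## APPENDIX B: FLUCTUATIONS OF FUNCTIONS OF QUADRATIC FORMS

Let $\xi_0,\dots,\xi_n$, with $n\lesssim\ell$, be polynomials of degree at most two in $\mathbf x$ such that $\langle\xi_i^2\rangle\lesssim N^{-1/3}$. In our applications, they are relative fluctuations $V/\langle V\rangle-1$ of quadratic forms. Let $E$ be the event $\max_i|\xi_i|\le\ell^{-2}$. Suppose that $G\ge0$ and a number $\bar G>0$ satisfy two conditions:

(i) $G\le N^4\bar G(1+|\xi_0|)$ everywhere;

(ii) $|\ln(G/\bar G)|\le\sum_ib_i|\xi_i|$ on $E$, where $b_i\ge0$ and $\sum_ib_i\lesssim\ell$.

We claim that

$$g\asymp\bar G,\qquad\rho\lesssim1+N\Bigl(\sum_ib_i\langle\xi_i^2\rangle^{1/2}\Bigr)^2. \tag{B1}$$

Gaussian hypercontractivity [15] states that $\langle|\xi|^r\rangle^{1/r}\le(r-1)\langle\xi^2\rangle^{1/2}$ for $r\ge2$ and every polynomial $\xi$ of degree at most two. By Markov's inequality, the probability of the complement of $E$ decays faster than any power of $N$. By (i) and the Cauchy–Schwarz inequality, this complement contributes $O(1/N)$ to $\langle(G/\bar G-1)^2\rangle$.

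On $E$, condition (ii) gives $|G/\bar G-1|\lesssim\sum_ib_i|\xi_i|$. Therefore

$$\langle(G/\bar G-1)^2\rangle^{1/2}\lesssim N^{-1/2}+\sum_ib_i\langle\xi_i^2\rangle^{1/2}.$$

The right-hand side tends to zero, and Eq. (B1) follows.

## APPENDIX C: LOSS OF THE STATISTIC (18)

Put $\zeta=2H+1\in(1,3)$ and $r_i=\langle Y_{S_i}\rangle/\langle Y_{S_{i-1}}\rangle$. Let $\bar G$ be the value of Eq. (18) with every $Y_S$ replaced by its mean.

Let $i_0$ be the first index with $\sigma^2S_i^\zeta\ge\varepsilon^2$, or $i_0=n$ if there is none. Then $\lambda(S_{i_0})\asymp\lambda(1)$. For $i<i_0$, one has $r_i\le2c_0\le\theta_i/2$, so that $h_i(r_i)=1$. The factor with $i=i_0$, if present, lies in $[1,B^4]$. For $i>i_0$, the ratio $\lambda(S_i)/\lambda(S_{i-1})$ lies between $B^\zeta/2$ and $B^\zeta$, and hence

$$2B^{\zeta-1/4}\le r_i\le B^4,\qquad1\le h_i(r_i)\le r_i. \tag{C1}$$

We now bound the three nontrivial terms of Eq. (10).

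*The term $\rho$.* Let $i_*$ be the largest index with $r_i>\theta_i/2$, or $i_*=0$ if there is none, and set $S_*=S_{i_*}$. We apply Appendix B to $\xi_i=Y_{S_i}/\langle Y_{S_i}\rangle-1$, for which $\langle\xi_i^2\rangle\lesssim S_i/N\le N^{-2/5}$. Condition (i) holds because $1\le h_i\le B^4$ and $B^n\le N$. On $E$, the factors with $i>i_*$ equal one in both $G$ and $\bar G$. Since $\ln h_i(r)$ is a Lipschitz function of $\ln r$, condition (ii) holds with $b_i\lesssim1$ for $i\le i_*$ and $b_i=0$ otherwise. Thus

$$g\asymp\bar G,\qquad\rho\lesssim S_*\le R .$$

*The term $\rho g/\lambda(N)$.* The product of the ratios $r_i$ telescopes, so that Eq. (C1) gives $\bar G\lesssim R\lambda(S_*)$. It suffices to show that $S_*\lambda(S_*)\le2\lambda(N)$.

This is clear if $i_*=0$. Otherwise $r_{i_*}>2c_0$, which forces $\lambda(S_*)>2\varepsilon^2$ and therefore $2\lambda(N)\ge(N/S_*)^\zeta\lambda(S_*)$. If $S_*\le\sqrt N$, then $(N/S_*)^\zeta\ge S_*$. If $S_*>\sqrt N$, then $c_0B^\zeta\ge r_{i_*}>B^{7/4}/2$ implies $\zeta>3/2>\nu$, and again $(N/S_*)^\zeta\ge(N/R)^\nu=R\ge S_*$.

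*The term $\lambda(N)/g$.* By Eq. (C1), $h_i(r_i)=r_i$ for $i>i_0$ whenever $S_i\le\sqrt N$ or $\zeta\ge2$. All other factors are at least one.

If $\zeta\ge2$ or $R\le\sqrt N$, telescoping gives $\bar G\gtrsim R\lambda(R)$, while $\lambda(N)/\lambda(R)\le(N/R)^{2\nu}=R^2$. In the remaining case, it gives $\bar G\gtrsim R\lambda(\sqrt N)$, while $\lambda(N)/\lambda(\sqrt N)\le N^{\zeta/2}\le N\le R^2$. In both cases $\lambda(N)/g\lesssim R$.
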